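# Damage spreading and the Lyapunov spectrum of the spherical p-spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two copies of the pure spherical $p$-spin model, $p\ge3$, follow the Langevin dynamics with the same thermal noise. Above the dynamical glass temperature $T_d$ we prove that, for large size $N$, their overlap stays most of the time near a number $d(T)$ given by a closed equation. This holds from any two distinct configurations if the long-time limit is taken first. It also holds on every diverging time scale from equilibrium configurations which are not too close. The damage spreads ($d<1$) exactly when a one-dimensional integral operator has norm larger than one. It spreads for $T_d<T\le\sqrt{p/2-1}$ and does not for $T\ge\sqrt{p/2}$. For $p\ge8$ there is a single transition in between. We also prove, at every positive temperature, that the empirical distribution of the Lyapunov exponents has a thermodynamic limit, and we determine it.

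---

A realisation of the thermal noise moves all the configurations of a system at once. In a strictly convex landscape it brings them together, and at large times the state is a function of the noise alone. In a rugged landscape the unstable directions may keep them apart. This is called damage spreading. It tests the influence of the landscape on the dynamics even at temperatures where the thermodynamics is trivial.

For the spherical $p$-spin model, Biroli [1] derived dynamical Thouless–Anderson–Palmer (TAP) equations for an arbitrary initial configuration. He also computed the spectrum of the energy Hessian along the dynamics, whose eigenvectors are the instantaneous normal modes. This spectrum shows no sign of $T_d$, but its left edge is extremal at $T_0=\sqrt{p/2}$. He proposed a link between $T_0$ and the damage spreading transition that Heerema and Ritort [2] had found in the mode-coupling equations and placed between $\sqrt{p/2-1}$ and $\sqrt{p/2}$.

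Two questions arise. Do the instantaneous normal modes really determine the transition? And does the transition concern the finite system at all? In [2] the limit $N\to\infty$ is taken first, and it is argued that in the opposite order the damage always disappears.

We answer both questions for $T>T_d$. The transition is determined by the joint law of the Hessians at different times. It survives the exchange of the limits, contrary to the expectation of [2], and the time-averaged damage has the same value in both orders.

The main difficulty is that mean field equations control only times of order one. The one-copy equations [3] were proved on that scale in [4], and for Gibbs initial conditions in [5], with a soft spherical constraint. For gradient systems of fixed dimension, sufficient conditions for synchronisation are given in [6]. Here we must exclude synchronisation at arbitrarily late times, which requires lower bounds on Lyapunov exponents, uniformly in $N$.

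We obtain them by settling, for this model, Ruelle's problem [7] of the large-volume limit of the Lyapunov spectrum. Newman [8] treated independent isotropic matrices, whereas our Jacobians all depend on the same quenched couplings. For random neural networks the maximal exponent was computed by mean field methods in [9], and recently the whole spectrum in [10]. Our formulas are counterparts of those results. In particular the ladder summation used below goes back to [9].

Section I states the results. Section II derives a two-copy dynamical TAP equation from the statistics of the Hessians. Section III treats infinite times at fixed $N$. Section IV classifies the asymptotic solutions and locates the transition, and Section V concludes. The appendices contain the estimates on the landscape and the equations for the spectrum.

## I. The model and the results

### A. A brief survey of the model

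Fix $p\ge3$ and $\beta=1/T>0$. On the unit sphere of $\mathbb R^N$ let
$$f(x)=\frac{\beta}{\sqrt{2N}}\sum_{i_1,\dots,i_p}\xi_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \mu=\frac{p\beta^2}{2},\qquad M(c)=\mu c^{p-1},$$
with independent standard Gaussian couplings $\xi$. Thus $f=-\beta H/N$ in the units of [1]. The Langevin equation is, in Itô form,
$$dX=b(X)\,dt+(I-XX^{\mathsf T})\,dW,\qquad b(x)=\nabla f(x)-\lambda(x)x,\tag{1}$$
where $\lambda(x)=pf(x)+1-1/N$, $W=\sqrt{2/N}\,B$, and $B$ is a standard Brownian motion in $\mathbb R^N$. It is ergodic and reversible for the Gibbs measure $\pi\propto e^{Nf}dx$. It defines a stochastic flow on the sphere, whose Lyapunov exponents $\chi_1\ge\dots\ge\chi_{N-1}$ depend only on the couplings.

We use the following static results [11]. With $dx$ the uniform probability, $N^{-1}\log\int e^{Nf}dx$ converges almost surely to a function $\mathcal F(\beta)$ which is an infimum of affine functions of $\beta^2$. It equals $\beta^2/4$ if $\beta^2q^p/2+q+\log(1-q)\le0$ on $[0,1)$.

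Being convex in $\beta$ and concave in $\beta^2$, $\mathcal F$ is differentiable. Hence $\lambda(x)$ converges in $\pi$-probability to
$$\lambda=1+p\beta\mathcal F'(\beta).$$
The temperature $T_d$ corresponds to $\mu_d=(p-1)^{p-1}/(p-2)^{p-2}$. For $T>T_d$ we have $M(q)<q/(1-q)$ on $(0,1)$. Integrating this inequality gives $\mathcal F=\beta^2/4$, so $\lambda=1+\mu$.

The equilibrium correlation and response functions are the unique solution, for $t\ge0$, of the Volterra system
$$R'=-\lambda R+(VR)*R,\qquad R(0)=1,\qquad C(t)=1-\int_0^tR,\qquad V=M'(C).\tag{2}$$
Lemma 4 shows that it exists for all times. We extend $C$ and $V$ as even functions and $R$ by zero. Set $K(t)=\int R(t+u)R(u)\,du$ and $R_\gamma(t)=e^{-\gamma t}R(t)$, and define
$$\theta(\gamma)=\sup_{\|\varphi\|_{L^2(\mathbb R)}=1}\big\|R_\gamma*(V^{1/2}\varphi)\big\|_{L^2}^2,\qquad \theta=\theta(0).\tag{3}$$
Thus $\theta$ is the norm of the operator with kernel $V(t)^{1/2}K(t-s)V(s)^{1/2}$.

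### B. Statement of the results

All statements hold for almost every sequence of couplings. The symbols $\mathbb E$ and $\mathbb P$ refer to the noise and to the initial condition. The latter is independent of the noise but may depend on the couplings.

For $T>T_d$ let $D_*$ be the smallest non-negative solution of
$$D=2K+K*M(D),\tag{4}$$
obtained by iteration from $0$, and let $d=D_*(0)$.

**Theorem 1 (the damage).** *Let $T>T_d$. Then $d=1$ if $\theta\le1$, and $0<d<1$ if $\theta>1$. Let $X,Y$ solve (1) with the same noise and let $t_N\to\infty$. Assume that*

* *(H1) the laws of $X_s$ and of $Y_s$, averaged over $s\in[0,t_N]$, are at total variation distance $o(1)$ from $\pi$;*
* *(H2) $\mathbb E\log(2/|X_0-Y_0|)=o(t_N)$.*

*Then $t_N^{-1}\int_0^{t_N}\mathbb E|X_s\cdot Y_s-d|\,ds\to0$. In particular*
$$\lim_{N\to\infty}\ \sup_{X_0\ne Y_0}\ \limsup_{t\to\infty}\ \frac1t\int_0^t\mathbb E|X_s\cdot Y_s-d|\,ds=0.\tag{5}$$

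If $X_0$ and $Y_0$ both have law $\pi$, then (H1) holds however slowly $t_N$ diverges. So the theorem covers both orders of the limits.

**Theorem 2 (the transition).** *We have $\theta\le1$ for $T\ge\sqrt{p/2}$, and $\theta>1$ on the non-empty interval $T_d<T\le\sqrt{p/2-1}$. If $p\ge8$, there is $T_{ds}\in(\sqrt{p/2-1},\sqrt{p/2}\,]$ such that, for $T>T_d$, $\theta>1$ if and only if $T<T_{ds}$.*

To describe the spectrum, write $V(t)=\int e^{i\omega t}\nu(d\omega)$. For $\gamma\in\mathbb R$ and $\eta>0$ consider bounded functions $r(\omega)\in\mathbb C$ and $g(\omega)\ge0$ satisfying
$$r=\frac{\bar a}{|a|^2+\phi^2},\qquad g=\frac{\phi}{|a|^2+\phi^2},\qquad a=i\omega+\lambda+\gamma-\nu*r,\qquad \phi=\eta+\nu*g.\tag{6}$$

**Theorem 3 (the Lyapunov spectrum).** *Let $T>0$ be arbitrary.*

*(a) The empirical distribution of the $\chi_i$ converges weakly to a deterministic compactly supported law $\rho$.*

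*(b) The upper edge of $\rho$ is $\Lambda=\inf\{\gamma:\theta(\gamma)<1\}$, and $\Lambda>0$ if and only if $\theta>1$.*

*(c) The system (6) has a unique solution. Set $n_\eta(\gamma)=\frac12-\frac1{2\pi}\int\operatorname{Re}r\,d\omega$. Then for all $\gamma_1<\gamma_2$,*
$$\int_{\gamma_1}^{\gamma_2}\rho((\gamma,\infty))\,d\gamma=\lim_{\eta\downarrow0}\int_{\gamma_1}^{\gamma_2}n_\eta(\gamma)\,d\gamma .$$

The Kolmogorov–Sinai entropy of the flow is the sum of its positive exponents [13]. It is therefore extensive exactly when $\theta>1$.

## II. From instantaneous normal modes to dynamical TAP equations

### A. Formalism

For matrices, $\|\cdot\|$ is the operator norm, $\langle A\rangle=N^{-1}\operatorname{tr}A$ and $\|A\|_2^2=\langle A^{\mathsf T}A\rangle$. Let $S(x)=\nabla^2f(x)$, and let $S'_x[v]=\sum_lv_lS'_l(x)$ be its derivative in the direction $v$. Put $\sigma^2=M''(1)$, which is positive because $p\ge3$.

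**Lemma 1.** *Almost surely the following hold as $N\to\infty$.*

*(a) On the unit ball, the derivatives of $f$ up to order four and of $b$ up to order three are bounded, as multilinear maps, by a constant $\kappa=\kappa(p,\beta)$.*

*(b) For each $k$, uniformly in unit vectors $x_1,\dots,x_k$,*
$$\langle S(x_1)\cdots S(x_k)\rangle=\sum_{\text{non-crossing pairings}}\ \prod_{\{i,j\}}M'(x_i\cdot x_j)+o(1).$$
*Uniformly in unit vectors $x,v$, the spectral law of $S'_x[v]$ approaches the semicircle law of variance $\sigma^2+M'''(1)(x\cdot v)^2$.*

*(c) Uniformly in unit vectors $x$ and in matrices with $\|A\|,\|A'\|\le1$,*
$$\frac1N\sum_l\langle S'_l(x)AS'_l(x)A'\rangle=\sigma^2\langle A\rangle\langle A'\rangle+o(1).$$

The proof is in Appendix A. From now on we fix a sequence of couplings for which Lemma 1 and the convergence of $\lambda(x)$ hold.

Let $\hat J_{t,s}$ be the derivative of the flow between times $s$ and $t$, extended by zero on $X_s$. Let $J_{t,s}$ solve the ordinary differential equation
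$$\partial_tJ_{t,s}=Db(X_t)J_{t,s},\qquad J_{s,s}=I,\qquad Db(x)=S(x)-\lambda(x)I-p\,x\nabla f(x)^{\mathsf T}.$$
The process $w_t=\int_0^tX\cdot dW$ is a real Brownian motion of variance $2t/N$.

**Lemma 2.** *The cocycle $A_{t,s}=e^{w_t-w_s}\hat J_{t,s}$ has exponents $\chi_i$ and depends only on the path of $X$ on $[s,t]$. On the tangent space its singular values lie between $e^{-\kappa(t-s)}$ and $e^{\kappa(t-s)}$. For bounded $t-s$, $\mathbb E\|\hat J_{t,s}-J_{t,s}\|_2^2=O(1/N)$, uniformly in the initial point.*

*Proof.* A tangent vector obeys $dv=Db\,v\,dt-v\,dw-X(v\cdot dW)$. Since $v\perp X$, Itô's formula gives, for $\tilde v=e^wv$,
$$d\tilde v=(Db-N^{-1})\tilde v\,dt-X(\tilde v\cdot dW),\qquad d|\tilde v|^2=2\,\tilde v\cdot Db\,\tilde v\,dt .$$
The first equation involves only the tangential noise, which (1) expresses through $X$. The second gives the bounds. The exponents are unchanged because $w_t/t\to0$.

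Finally, $\hat J-J$ starts from a projection of rank one, up to sign, and has drift $Db\,(\hat J-J)$. Its martingale part has quadratic variation rate at most $8\|\hat J\|^2/N$ in the norm $\|\cdot\|_2$. Gronwall's lemma concludes. ∎

### B. The equation for two copies

Let $X,Y$ start from $x,y$ and share the noise. Define
$$D(t,s)=\mathbb E\,X_t\cdot Y_s,\qquad Q(t,s)=\mathbb EX_t\cdot\mathbb EY_s .$$
Thus $Q$ is the overlap of the local magnetisations. Put $C^x(t,s)=\mathbb E\,X_t\cdot X_s$, and let $R^x$ solve
$$\partial_tR^x(t,s)=-\mathbb E\lambda(X_t)\,R^x(t,s)+\int_s^tM'(C^x(t,u))R^x(t,u)R^x(u,s)\,du,\qquad R^x(s,s)=1.\tag{7}$$

**Lemma 3.** *Uniformly in $x,y$ and in bounded times, $X_t\cdot Y_s$ has variance $O(1/N)$, $\mathbb E|\langle J_{t,s}\rangle-R^x(t,s)|\to0$, and*
$$\begin{aligned}(D-Q)(t,s)={}&2\int_0^{t\wedge s}R^x(t,u)R^y(s,u)\,du\\&+\int_0^t\!\!\int_0^sR^x(t,t')R^y(s,s')\,[M(D)-M(Q)](t',s')\,ds'dt'+o(1).\end{aligned}\tag{8}$$

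For $x=y$, equations (7) and (8) are the dynamical TAP equations of [1] for the response and, in integrated form, for the correlation.

*Proof.* Drive $Y$ by $\alpha B+\sqrt{1-\alpha^2}B'$, with $B'$ an independent copy of $B$. Call the mean overlap $D_\alpha$, so that $D_0=Q$ and $D_1=D$.

The Malliavin derivative of $X_t$ at time $u\le t$ is $\sqrt{2/N}\,\hat J_{t,u}$. By Lemma 2 and the Gaussian Poincaré inequality, all overlaps, and also $\lambda(X_t)$ and $\lambda(Y_t)$, have variance $O(1/N)$. Gaussian interpolation gives
$$\partial_\alpha D_\alpha(t,s)=2\int_0^{t\wedge s}\Gamma_u(t,s)\,du+o(1),\qquad \Gamma_u(t,s)=\mathbb E\langle J^X_{t,u}(J^Y_{s,u})^{\mathsf T}\rangle .$$

Factor $e^{-\int\lambda(X)}$ out of $J$ and expand the rest in its time-ordered series, which converges in norm uniformly in $N$. Terms containing the rank-one part of $Db$ have normalised trace $O(1/N)$. To the others we apply Lemma 1(b), replacing the overlaps by their means.

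Sorting the pairings by the partner of the first factor gives (7) for $\langle J_{t,s}\rangle$. For $\Gamma_u$ we sort them by the latest pair joining the two copies, if there is one. This gives
$$\Gamma_u(t,s)=R^x(t,u)R^y(s,u)+\int_u^t\!\!\int_u^sR^x(t,t')R^y(s,s')\,[M'(D_\alpha)\Gamma_u](t',s')\,ds'dt'+o(1).$$
Multiply by two and integrate over $u$. The bracket becomes $\partial_\alpha M(D_\alpha)$, and integration over $\alpha\in[0,1]$ yields (8). ∎

### C. Equilibrium dynamics

**Lemma 4.** *If $X_0$ has law $\pi$, then $X_t\cdot X_s\to C(t-s)$ and $R^{X_0}(t,s)\to R(t-s)$ in probability, locally uniformly. On $[0,\infty)$ the functions $C$ and $R$ are completely monotone, and $C(t)\ge e^{-t}$. If $T>T_d$, then $C$ is integrable and solves (4).*

*Proof.* Extend $X$ to a stationary process on $\mathbb R$. The overlaps are tight as continuous functions of two times, by Kolmogorov's criterion.

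Given $X_u$, the forward and backward paths from $u$ have the same law, and their overlaps concentrate by Lemma 3. So in any limit the overlap across an interval is unchanged by reflecting that interval about an exterior point. Two reflections produce any translation. The limit is therefore a function of $t-s$, possibly random.

Next let $0\le u<s\le t$. Write $X_s-X_u$ using (1) and $X_u-X_s$ using the time-reversed equation, and subtract, as in [16]. The drifts cancel. The point $X_t$ belongs to the past of the reversed martingale, so their scalar product is $O(N^{-1/2})$. Hence
$$2X_t\cdot(X_s-X_u)=X_t\cdot(W_s-W_u)+o(1)=2\int_u^sR^{X_0}(t,u')\,du'+o(1).$$
The second equality uses the Poincaré inequality and Gaussian integration by parts, given $X_0$. With (7), this shows that every limit solves (2). It is therefore unique.

By reversibility and the spectral theorem, $\mathbb E\,X_t\cdot X_0$ is completely monotone. So are $C$ and $R=-C'$. Jensen's inequality and $R(0)=1$ give $C\ge e^{-t}$.

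Let $T>T_d$ and $m=M(C)1_{t\ge0}$. Integrating (2) with $\lambda=1+\mu$ gives
$$R+m*R=C\qquad(t\ge0).\tag{9}$$
Thus $q=C(\infty)$ satisfies $q=M(q)(1-q)$, so $q=0$. Also $\int_0^LC\le1+\int_0^Lm$, and $m\le C/2$ at large times, so $C$ is integrable.

In Fourier variables, (9) reads $1/\hat R=1+i\omega(1+\hat m)$. The transform of the even function $C$ is then $2\operatorname{Re}[(1+\hat m)\hat R]=|\hat R|^2(2+2\operatorname{Re}\hat m)$. This is (4), since $\hat K=|\hat R|^2$. ∎

Let $\mathsf s(t)$ be a centred semicircular process with covariance $V(t-s)$, in a von Neumann algebra with trace $\tau$. Its moments are given by the non-crossing rule of Lemma 1(b). Define
$$\mathsf J_t'=(\mathsf s(t)-\lambda)\mathsf J_t,\qquad\mathsf J_0=1.$$
By the expansion above, in equilibrium the normalised traces of all words in $J_{L,0}$ and its transpose converge to those of $\mathsf J_L$. Let $s_1\ge s_2\ge\dots$ denote singular values. For both $J_{L,0}$ and $A_{L,0}$, the empirical law of the numbers $L^{-1}\log s_i$ thus converges in probability to the spectral law $\rho_L$ of $L^{-1}\log|\mathsf J_L|$.

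## III. Long times at fixed size

Finite-time growth rates are only upper bounds for Lyapunov exponents, because the directions expanded in the past could be contracted in the future. We show that the noise in a short intermediate interval prevents this.

### A. Transversality

Let $\delta$ be small and $\delta_1=\delta^{3/2}/\sqrt6$. In this subsection and the next, the constants in $O(\cdot)$ depend only on $p$ and $\beta$.

**Lemma 5.** *There are a constant $\kappa_1$ and a matrix $U=U(X_0,X_\delta)$ with the following property. Let $\mathcal G$ be a subset of the unit sphere of $\{X_0,X_\delta\}^\perp$, of uniform measure at least $1/3$. It may depend measurably on the history up to time $0$ and on the path of $X$ after time $\delta$. Then, with probability tending to one uniformly in these data, some $\zeta'\in\mathcal G$ satisfies*
$$\big\|J_{\delta,0}-U-\delta_1D^2b(X_0)[\zeta']\big\|\le\kappa_1\delta^2 .$$

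*Proof.* Take $W_0=0$. With probability tending to one, $X_u-X_0=W_u+O(\delta)=O(\sqrt\delta)$ for all $u\le\delta$. Therefore
$$\delta_1^{-1}\int_0^\delta\Big(X_u-\frac{X_0+X_\delta}2\Big)du=z+O(\sqrt\delta),\qquad z=\delta_1^{-1}\int_0^\delta\Big(\frac\delta2-u\Big)dW_u .$$
Here $z$ has law $\mathcal N(0,I/N)$ and is independent of $X_0$ and $W_\delta$. Let $\zeta$ be the normalised projection of the left-hand side on $\{X_0,X_\delta\}^\perp$. The vectors $z$, $X_0$ and $W_\delta/\sqrt{2\delta}$ are asymptotically orthonormal, so $\zeta=z+O(\sqrt\delta)$. Taylor expansion gives
$$J_{\delta,0}=U+\delta_1D^2b(X_0)[\zeta]+O(\delta^2),\qquad U=I+\delta\,Db(X_0)+\tfrac\delta2D^2b(X_0)[X_\delta-X_0].$$

It remains to show that $\operatorname{dist}(\zeta,\mathcal G)=O(\sqrt\delta)$. Let $\mathbb P_0$ be the law obtained by setting $f=0$ during $[0,\delta]$ only. Under $\mathbb P_0$, given the past and the future, $\zeta$ is uniform by rotation invariance. Concentration on the sphere gives
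$$\mathbb P_0(\operatorname{dist}(\zeta,\mathcal G)>\varepsilon)\le3e^{-cN\varepsilon^2}.$$
The Girsanov density $d\mathbb P/d\mathbb P_0$ has second moment at most $e^{\kappa^2N\delta/2}$. Take for $\varepsilon$ a large multiple of $\sqrt\delta$ and apply the Cauchy–Schwarz inequality. ∎

We shall use the formula
$$D^2b(x)[v]=S'_x[v]-p(\nabla f(x)\cdot v)I+(\text{a matrix of rank at most }2).\tag{10}$$

**Lemma 6.** *Let $E,F:\mathbb R^k\to\mathbb R^N$ be isometries, $\Xi_0$ a real $k\times k$ matrix, and $z\sim\mathcal N(0,I/N)$. For fixed $\eta>0$, the expected number of singular values of $\Xi=\Xi_0+F^{\mathsf T}S'_x[z]E$ below $\eta$ is at most $(2\eta/\sigma+o(1))N$, uniformly in $x,k,E,F,\Xi_0$.*

*Proof.* We use a resolvent computation of the kind found in [17]. For a $k\times k$ matrix $A$ write $A^\sharp=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$. Put $G=(\Xi^\sharp-i\eta)^{-1}$ and $\Theta_l=(F^{\mathsf T}S'_lE)^\sharp$. Integration by parts in $z$ gives
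$$(\Xi_0^\sharp-i\eta)\,\mathbb EG-\mathbb E\Big[\frac1N\sum_l\Theta_lG\Theta_l\,G\Big]=I .$$

The two diagonal blocks of $G$ have the same normalised trace $iu$, where $u=N^{-1}\sum_i\eta/(s_i^2+\eta^2)$. The off-diagonal blocks are real and transposed to each other. By Lemma 1(c) and duality,
$$\frac1N\sum_l\Theta_lG\Theta_l=\sigma^2\big(iuI+u'(F^{\mathsf T}E)^\sharp\big),\qquad u'=\langle EG_{21}F^{\mathsf T}\rangle\in\mathbb R,$$
up to an error of trace norm $o(N)$.

Both $u$ and $u'$ are $O(\eta^{-2})$-Lipschitz in $z$, so they may be replaced by their means. Thus, for a real symmetric matrix $\Xi_1$,
$$\big(\Xi_1-i(\eta+\sigma^2\mathbb Eu)\big)\mathbb EG=I+(\text{trace norm }o(N)).$$
Inverting and taking the trace gives $2\,\mathbb Eu\le(2+o(1))/(\eta+\sigma^2\mathbb Eu)$. Hence $\mathbb Eu\le1/\sigma+o(1)$. The number of singular values below $\eta$ is at most $2\eta Nu$. ∎

### B. Exchange of the limits

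**Proposition 7.** *Let $\ell_{k,L}=\mathbb E\sum_{i\le k}\log s_i(A_{L,0})$ in equilibrium. For small $\delta$, $N\ge N_0(\delta)$, $L\ge1$ and all $k\le N-1$,*
$$\ell_{k,L}\ \ge\ L\sum_{i\le k}\chi_i\ \ge\ \ell_{k,L}-2k\log(1/\delta)-O(\sqrt\delta)NL .$$

*Proof.* By subadditivity $\sum_{i\le k}\chi_i=\lim_L\ell_{k,L}/L=\inf_L\ell_{k,L}/L$. This gives the first inequality.

For the second, transport a tangent $k$-plane by $A$, and cut time into blocks of length $\delta+L$. Consider one block, shifted to start at $0$. Let $E$ be an isometry onto the current plane. Let $F$ be an isometry onto the span of the first $k$ right singular vectors of $A^+=A_{\delta+L,\delta}$. Then $E$ depends on the past, and $F$ on the path after $\delta$.

Put $\eta=(\kappa_1+2)\delta^2/\delta_1=O(\sqrt\delta)$. A uniform unit vector $\zeta$ of $\{X_0,X_\delta\}^\perp$ can be coupled with a Gaussian $z$ so that $|\zeta-z|\to0$ in probability. Also $\nabla f(X_0)\cdot\zeta\to0$. By (10), Lemma 6 at the level $2\eta$ and Markov's inequality, the set $\mathcal G$ of those $\zeta$ for which
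$$F^{\mathsf T}\big(\delta_1^{-1}U+D^2b(X_0)[\zeta]\big)E$$
has at most $O(\eta)N$ singular values below $\eta$ has measure at least $1/3$.

Now apply Lemmas 5 and 2. With probability $1-o(1)$, the matrix $\Xi=F^{\mathsf T}A_{\delta,0}E$ has at most $j=O(\sqrt\delta)N$ singular values below $\delta^2$.

We have $|A^+v|\ge|A^+FF^{\mathsf T}v|$ for every $v$. On the above event, the min–max principle therefore gives
$$s_i(A^+A_{\delta,0}E)\ge s_{i+j}(A^+)\,s_{k-j}(\Xi)\ge\delta^2s_{i+j}(A^+),\qquad i\le k-j.$$
For the remaining singular values, and outside the event, use the bounds $e^{\pm\kappa(L+1)}$ of Lemma 2. The expected increase of the logarithm of the $k$-volume in one block is thus at least
$$\ell_{k,L}-2k\log(1/\delta)-O(\sqrt\delta)NL .$$
Over $n$ blocks the expected increase is at most $\ell_{k,n(L+\delta)}$. Divide by $n$, let $n\to\infty$, and use $|\chi_i|\le\kappa$ to replace $L+\delta$ by $L$. ∎

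*Proof of Theorem 3(a).* Let $\ell_L(\alpha)$ be the integral of the quantile function of $\rho_L$ over $[1-\alpha,1]$. Then $\ell_{\lfloor\alpha N\rfloor,L}/(NL)\to\ell_L(\alpha)$. In Proposition 7 let $N\to\infty$, then $L\to\infty$, then $\delta\to0$. We find that $N^{-1}\sum_{i\le\alpha N}\chi_i$ and $\ell_L(\alpha)$ have a common limit $\ell(\alpha)$, and that
$$\ell_L(\alpha)\ge\ell(\alpha)\ge\ell_L(\alpha)-\frac{2\alpha}L\log\frac1\delta-O(\sqrt\delta).\tag{11}$$
For laws on $[-\kappa,\kappa]$, convergence of the integrated quantiles is equivalent to weak convergence. This proves (a), and also that $\rho_L\to\rho$. ∎

### C. The upper edge

*Proof of Theorem 3(b).* We first show that
$$\Lambda=\lim_{L\to\infty}L^{-1}\log\|\mathsf J_L\|_2 .\tag{12}$$
Note that $\Lambda=\sup_\alpha\ell(\alpha)/\alpha$. Jensen's inequality gives $\ell_L(\alpha)/\alpha\le(2L)^{-1}\log(\|\mathsf J_L\|_2^2/\alpha)$. So $\Lambda$ is at most the lower limit in (12).

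For the converse we use the Haagerup–Bożejko inequality [18]: on the $n$-th free Wiener chaos, $\|\cdot\|\le(n+1)\|\cdot\|_2$. Hence $\|\cdot\|\le(n+1)^{3/2}\|\cdot\|_2$ on polynomials of degree $n$ in a semicircular family.

The series of $e^{\lambda L}\mathsf J_L$ can be cut at a degree $O(L)$ with an error of norm at most one. Also $\|e^{\lambda L}\mathsf J_L\|_2\ge\tau(e^{\lambda L}\mathsf J_L)\ge1$, because $V\ge0$. It follows that $\|\mathsf J_L\|\le O(L^{3/2})\|\mathsf J_L\|_2$.

So $|\mathsf J_L|$ has spectral mass at least $\alpha=cL^{-3}$ above $\|\mathsf J_L\|_2/2$. With this $\alpha$ and $\delta=L^{-8}$, (11) gives
$$\Lambda\ge L^{-1}\log\|\mathsf J_L\|_2-O(L^{-1}\log L).$$
This proves (12).

As in Lemma 3, $G(t,s)=\tau(\mathsf J_t\mathsf J_s^*)$ satisfies
$$G(t,s)=R(t)R(s)+\int_0^t\!\!\int_0^sR(t-t')R(s-s')V(t'-s')G(t',s')\,ds'dt'.$$
Let $K_\gamma(t)=\int R_\gamma(t+u)R_\gamma(u)\,du$ and $k=V^{1/2}K_\gamma$. Let $\mathcal K$ have kernel $V(t)^{1/2}K_\gamma(t-s)V(s)^{1/2}$, so that $\|\mathcal K\|=\theta(\gamma)$. Iterate the equation for $G$ and integrate along the diagonal. All terms are non-negative, and
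$$\int_0^\infty e^{-2\gamma t}\|\mathsf J_t\|_2^2\,dt=K_\gamma(0)+\sum_{n\ge0}(k,\mathcal K^nk).\tag{13}$$

If $\theta(\gamma)>1$, some bounded compactly supported unit vector $\varphi\ge0$ has $(\varphi,\mathcal K\varphi)>1$. By Cauchy–Schwarz, $(\varphi,\mathcal K^{2^j}\varphi)\ge1$ for all $j$. Since $\varphi\le ck$, the sum (13) diverges, and $\gamma\le\Lambda$.

Now suppose $\theta(\gamma)<1$. Log-convexity gives $R(t+u)\ge R(t)R(u)$ for $t,u\ge0$, whence $R_\gamma\le c\,R_\gamma*1_{[-1,0]}$. Therefore $R_\gamma\in L^2$ and $k\le c\,\mathcal K(V^{-1/2}1_{[-1,0]})\in L^2$. The sum (13) converges, and $\gamma\ge\Lambda$.

Finally, $\theta(\gamma)$ is a supremum, over $\varphi\ge0$, of Laplace transforms of positive measures on $[0,\infty)$. It is thus convex, non-increasing and right-continuous. It is positive and tends to zero at $+\infty$, so it decreases strictly where it is finite. Both assertions follow. ∎

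Part (c), which is not needed for the damage, is proved in Appendix B.

### D. Repulsion between two copies

The next lemma is a version, uniform in $N$, of the principle that a positive exponent repels the two-point motion from the diagonal [19]. It holds at any temperature.

**Lemma 8.** *If $\theta>1$, there is $\varepsilon_0>0$ such that, under (H1) and (H2),*
$$\frac1{t_N}\int_0^{t_N}\mathbb P(|X_s-Y_s|<\varepsilon_0)\,ds\to0 .$$

*Proof.* We first show that every direction is expanded. Choose $\alpha,\gamma>0$ with $\rho((\gamma,\infty))>\alpha$. Let $v$ be a unit vector determined by the past. Let $F$ be an isometry onto the span of the first $\lceil\alpha N\rceil$ right singular vectors of $J_{\delta+L,\delta}$.

By (10) and Lemma 1(b), $D^2b(X_0)[v]$ has at most $\alpha N/2$ singular values below some constant $c(\alpha)>0$. Hence $\|F^{\mathsf T}D^2b(X_0)[v]\|_2$ is bounded below. For uniform $\zeta$ we then have, with probability tending to one,
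$$|F^{\mathsf T}D^2b(X_0)[\zeta]v|=|F^{\mathsf T}D^2b(X_0)[v]\zeta|\ge c'(\alpha)>0.$$

By the symmetry $\zeta\to-\zeta$, the set on which $|F^{\mathsf T}(U+\delta_1D^2b(X_0)[\zeta])v|\ge c'\delta_1$ has measure at least $1/3$. Fix $\delta$ so small that $\kappa_1\delta^2\le c'\delta_1/2$. Lemma 5 gives $|F^{\mathsf T}J_{\delta,0}v|\ge c'\delta_1/2$ with probability tending to one.

Now fix $L$ so large that $\rho_L((\gamma,\infty))>\alpha$ and $e^{\gamma L}c'\delta_1\ge8$, and put $L'=L+\delta$. Then $|J_{L',0}v|\ge4$ outside an exceptional event. The conditional probability of that event is bounded by a function of $X_0$ whose $\pi$-average tends to zero.

Let $Z=Y-X$. Its drift is $Db(X)Z+O(|Z|^2)$, and is at most $\kappa|Z|$ in norm. Its martingale part has quadratic variation rate at most $8|Z|^2/N$. Thus the increments of $\log|Z|$ over times at most $L'$ are bounded in $L^2$. By Gronwall's lemma, applied with $v=Z_s/|Z_s|$, there is $\varepsilon_1>0$ such that
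$$|Z_{s+L'}|\ge e^{-(\kappa+1)L'}|Z_s|,\qquad\text{and}\qquad|Z_{s+L'}|\ge2|Z_s|\ \text{ if }|Z_s|\le\varepsilon_1,$$
outside an event $\mathcal B_s$. By (H1), the average of $\mathbb P(\mathcal B_s)$ over $[0,t_N]$ tends to zero.

Put $2\varepsilon_0=\varepsilon_1e^{-(\kappa+1)L'}$ and $\psi_s=\log_+(2\varepsilon_0/|Z_s|)$. Outside $\mathcal B_s$ we have $\psi_{s+L'}\le\psi_s$, and the decrease is at least $\log2$ if $|Z_s|<\varepsilon_0$. Hence
$$\mathbb E\psi_{s+L'}-\mathbb E\psi_s\le-\log2\;\mathbb P(|Z_s|<\varepsilon_0)+c\,\mathbb P(\mathcal B_s)^{1/2}.$$
Integrate over $[0,t_N]$. The left-hand side becomes at least $-\int_0^{L'}\mathbb E\psi_s\,ds$, which is $o(t_N)$ by (H2). ∎

## IV. Asymptotic analysis

In this section $T>T_d$. We use the following consequence of (3), in which $K^{-1}$ is the Fourier multiplier $1/\hat K$:
$$(u,Vu)\le\theta\,(u,K^{-1}u),\qquad u\in L^2(\mathbb R).\tag{14}$$

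### A. Time translation invariant solutions

The right-hand side of (4) is increasing in $D\ge0$, and $C$ is a solution. So $D_*$ exists, is continuous, and satisfies $2K\le D_*\le C$. Put $\Delta=C-D_*$.

**Lemma 9.** *If $\theta\le1$ then $\Delta=0$. If $\theta>1$ then $\Delta>0$ everywhere, and $D_*$ and $C$ are the only solutions of (4) lying between $D_*$ and $C$.*

*Proof.* For $0\le h\le\Delta$ let $V_h$ be the slope of the chord of $M$ between $D_*$ and $D_*+h$. Then $\Delta=K*(V_\Delta\Delta)$.

If $\Delta\ne0$, it is everywhere positive because $K>0$. Strict convexity of $M$ on $[0,\infty)$ then gives $V_\Delta<V$. Thus $(\Delta,K^{-1}\Delta)=(\Delta,V_\Delta\Delta)<(\Delta,V\Delta)$, and $\theta>1$ by (14).

Conversely let $\theta>1$. The operator in (3), restricted to a large compact interval, has a top eigenvalue $\theta'>1$ with a positive continuous eigenfunction. This gives a non-zero bounded compactly supported $\varphi\ge0$ with $K*(V\varphi)\ge\theta'\varphi$. For small $\varepsilon$, the function $C-\varepsilon\varphi$ is a non-negative supersolution of (4). So $\Delta\ge\varepsilon\varphi$.

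Finally let $D_*+h$ solve (4), with $0\le h\le\Delta$. Pairing $h=K*(V_hh)$ with $V_\Delta\Delta$ gives
$$\int\Delta\,h\,(V_\Delta-V_h)=0.$$
Hence the continuous function $h/\Delta$ takes only the values $0$ and $1$, and is constant. ∎

### B. General solutions

The overlap of two copies is not known in advance to depend only on the time difference, nor to be smaller than $C$. We use positive definiteness instead.

For kernels, or $2\times2$ arrays of kernels, $\succeq$ denotes the order of quadratic forms. Products are pointwise and entrywise, and they preserve positivity by Schur's theorem. A function of one variable is viewed as a kernel in $t-s$, and $\mathbf 1$ is the array of ones. Put
$$\mathcal Ru(t,s)=\iint R(t-t')R(s-s')u(t',s')\,dt'ds' .$$

**Lemma 10.** *Let $D\ge0$ be continuous on $\mathbb R^2$, with*
$$D=2K+\mathcal RM(D),\qquad\mathcal C:=\begin{pmatrix}C&D\\D^{\mathsf T}&C\end{pmatrix}\succeq0.\tag{15}$$
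*If $\theta\le1$, or if $\sup_tD(t,t)<1$, then $D=D_*$.*

*Proof.* The array $\mathcal C$ is a fixed point of the entrywise map $u\mapsto2K+\mathcal RM(u)$. This map is monotone for $\succeq$ on positive definite arrays, and pointwise monotone on non-negative ones. Iterating from $0$ gives $D_*\succeq2K$ and
$$h:=D-D_*\ge0,\qquad\mathcal H:=\mathcal C-D_*\mathbf 1=\begin{pmatrix}\Delta&h\\h^{\mathsf T}&\Delta\end{pmatrix}\succeq0 .$$
If $\theta\le1$, then $\Delta=0$ and so $h=0$.

Assume now $\theta>1$ and $\sup_tD(t,t)<1$. We claim that, for some $\varepsilon\in(0,1)$,
$$\mathcal H\succeq\varepsilon\operatorname{diag}(\Delta,\Delta).\tag{16}$$

We have $\mathcal H=\mathcal R\mathcal N$, where
$$\mathcal N=M(D_*\mathbf 1+\mathcal H)-M(D_*)\mathbf 1\succeq M'(D_*)\mathcal H$$
by the binomial formula. Equation (2) gives $|1/\hat R|\le|\omega|+\lambda+\mu$, so $K\succeq ce^{-|t|}$. Hence $M'(D_*)\succeq ce^{-(p-2)|t|}\succeq c'e^{-|t|}$, and
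$$\mathcal N\succeq c'e^{-|t-s|}\mathcal H .$$

The array $\mathcal N$ is the Gram kernel of two bounded continuous curves in a Hilbert space. So $\mathcal H$ is the Gram kernel of their convolutions with $R$, which we call $x_t,y_t$. These are bounded and Lipschitz, because $R$ is integrable and of bounded variation.

Since $h(t,t)\ge0$ and $\sup_th(t,t)<\Delta(0)$, the Gram matrix of $x_t,y_t$ is uniformly invertible. The dual basis $x_t^*,y_t^*$ is therefore bounded and Lipschitz as well.

On test functions $(\varphi,\psi)$, the quadratic form of $e^{-|t-s|}\mathcal H$ equals $2\|\varphi x+\psi y\|^2_{H^{-1}}$. Multiplication by a bounded Lipschitz function is bounded on $H^1$, hence on $H^{-1}$. Taking scalar products with $x^*$ and $y^*$ gives
$$\|\varphi\|_{H^{-1}}^2+\|\psi\|_{H^{-1}}^2\le c\,\|\varphi x+\psi y\|^2_{H^{-1}} .$$
Thus $\mathcal N\succeq c\operatorname{diag}(e^{-|t|},e^{-|t|})$.

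On the other hand $M(C)=\int e^{-k|t|}\varpi(dk)$ for a positive measure $\varpi$. The integral $\int(k+k^{-1})\varpi(dk)$ is finite, because $M(C)$ is Lipschitz and integrable. So the Fourier transform of $M(C)$ is $O(1/(1+\omega^2))$, and
$$M(C)-M(D_*)\preceq M(C)\preceq ce^{-|t|}.$$
Therefore $\mathcal N$ dominates a small multiple of its own diagonal part. Applying $\mathcal R$ proves (16).

Set $\Delta_0=(1-\varepsilon)\Delta$ and $\Delta_{j+1}=K*[M(D_*+\Delta_j)-M(D_*)]$. The entrywise map $u\mapsto\mathcal R[M(D_*+u)-M(D_*)]$ preserves positive definiteness and fixes $h$. By (16) and induction,
$$\begin{pmatrix}\Delta_j&h\\h^{\mathsf T}&\Delta_j\end{pmatrix}\succeq0,\qquad\text{hence}\qquad|h(t,s)|\le\Delta_j(0).$$
Convexity gives $\Delta_1\le\Delta_0$, so the sequence decreases pointwise. Its limit is zero by Lemma 9. Hence $h=0$. ∎

### C. Proof of Theorem 1

The statement about $d$ follows from Lemma 9 and $d\ge2K(0)>0$.

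Choose $u$ uniformly in $[0,t_N]$ and consider the overlaps $X_{u+t}\cdot Y_{u+s}$. On any bounded set of $(t,s)$ they are defined with probability tending to one, and they are tight. Let $D$ be a limit in law. By (H1), $X_{u-L}$ and $Y_{u-L}$ are asymptotically in equilibrium for each fixed $L$. Lemma 4 then gives $\mathcal C\succeq0$.

Apply Lemma 3 conditionally at time $u-L$. Along a further subsequence, $D$ satisfies (8) exactly, with initial time $-L$, response $R$, and a random function $Q_L$ in place of $Q$. In equilibrium, reversibility gives $\mathbb E|\mathbb E[X_t|X_0]|^2=\mathbb E\,X_{2t}\cdot X_0$. Hence
$$\mathbb E|Q_L(t,s)|\le\big[C(2t+2L)\,C(2s+2L)\big]^{1/2}.$$
Let $L\to\infty$. Since $R$ is integrable and $C(\infty)=0$, we obtain the equation in (15).

For odd $p$ we have $M\ge0$, so $D\ge0$. For even $p$ the function $M$ is increasing. Then (8) is a linear Volterra equation for $D-Q_L$, with non-negative source and kernel. So $D\ge Q_L$, and again $D\ge0$.

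If $\theta>1$, Lemma 8 gives $D(t,t)\le1-\varepsilon_0^2/2$ almost surely for each $t$, hence for all $t$ by continuity. In all cases Lemma 10 yields $D(0,0)=d$. This is the convergence asserted.

For (5), choose distinct initial points which attain the supremum within $1/N$. By ergodicity, $t_N$ can be taken so large that (H1) and (H2) hold and the upper limit is attained within $1/N$. ∎

### D. Proof of Theorem 2

*High temperature.* The condition $T\ge\sqrt{p/2}$ means $\mu\le1$. Let $y(t)=\|\mathsf J_t\|_2$. Pairing $\mathsf s(t)$ with a factor of $\mathsf J_t$ or of $\mathsf J_t^*$ gives
$$(y^2)'=-2\lambda y^2+4\int_0^t(VR)(t-s)\,G(t,s)\,ds .$$
Now $G(t,s)\le y(t)y(s)$ and $\int_0^\infty VR=\mu$. Hence
$$y'\le-(1+\mu)y+2\mu\max_{s\le t}y(s).$$
For $\mu\le1$ this gives $y\le1$. By (12), $\Lambda\le0$, and so $\theta\le1$.

*Lower temperature.* The condition $T\le\sqrt{p/2-1}$ means $\mu\ge p/(p-2)$. Note that $p/(p-2)\le3<4\le\mu_d$. Since $C$ solves (4),
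$$(C,K^{-1}C)=2+\mu\int_{\mathbb R}C^p,\qquad(C,VC)=(p-1)\mu\int_{\mathbb R}C^p .$$
We have $C\ge e^{-|t|}$, and (9) excludes identical equality. Thus $\int_{\mathbb R}C^p>2/p$, and (14) gives $\theta>1$.

*Uniqueness.* Let $p\ge8$. It suffices to study $1\le\mu\le4/3$. On $[0,\infty)$, (9) reads $R+m*R+1*R=1$. Differentiating in $\mu$ and convolving with $R$ gives $\partial_\mu C=R*R*\partial_\mu m$. So $u=\mu\,\partial_\mu m$ solves
$$u=m+V\cdot(R*R*u).$$
In particular $u\ge0$ and $\partial_\mu C\ge0$.

Log-convexity gives $C(t)^{p-1}\le C((p-1)t)$, and (9) gives $\int_0^\infty C=1+\int m$. Therefore
$$\int m\le\frac{\mu}{p-1-\mu}\le\frac4{17}.$$
If $t_1,t_2$ are independent with density $R$, then $C(t_1)$ and $C(t_2)$ are independent uniform variables. Both are at least $C(t_1+t_2)$. Thus
$$\int V\cdot(R*R)\le\mu(p-1)\int_0^12(1-c)c^{p-2}dc=\frac{2\mu}p\le\frac13 .$$
As $V$ decreases on $[0,\infty)$, it follows that $\int u\le\frac32\cdot\frac4{17}=\frac6{17}$.

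Since $1/\hat R=1+i\omega(1+\hat m)$ and $\operatorname{Re}\hat m\ge0$, we have $|\omega\hat R|\le1$. Hence $|\mu\,\partial_\mu\log\hat K|\le2\int u\le12/17$. So $\mu^{12/17}\hat K$ and $V/\mu$ are non-decreasing in $\mu$.

The norm $\theta$ is monotone and homogeneous in each of $V$ and $\hat K$. Therefore $\mu^{-5/17}\theta$ is non-decreasing, and $\theta$ increases strictly. The set $\{\theta>1\}$ is open, because $\theta$ is lower semicontinuous in $\mu$ by Fatou's lemma. ∎

## V. Conclusion

The link proposed in [1] between instantaneous normal modes and damage spreading holds in a precise form. The Hessians met along an equilibrium trajectory form a semicircular process. Its time-ordered exponential gives the response function, the limiting Lyapunov spectrum and, above $T_d$, the criterion for the spreading of damage. The temperature $T_0$ bounds the transition from above, and $T_{ds}/T_0\to1$ as $p\to\infty$.

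In equilibrium, extensive chaos is confined to intermediate temperatures. Indeed $\Lambda\le2\sqrt{M'(1)}-\lambda$. As $\beta\to\infty$ this bound is equivalent to $p\beta(E_\infty-E_0)/\sqrt2$. Here $E_\infty=2\sqrt{(p-1)/p}$ is the threshold energy and $E_0>E_\infty$ is the ground state energy, in the units of [12]. So $\Lambda<0$ at low temperature.

Three points remain open.

* For $3\le p\le7$ the criterion $\theta>1$ is exact, but we have not excluded several crossings between $\sqrt{p/2-1}$ and $\sqrt{p/2}$.
* Our results concern quantities per spin. They imply $\liminf\chi_1\ge\Lambda$, but allow $o(N)$ exponents above $\Lambda$. Likewise $d=1$ does not assert that two copies merge exactly at finite $N$.
* For $T\le T_d$ we determine the Lyapunov spectrum, but not the value of the damage.

## Appendix A: The landscape

We prove Lemma 1. For each fixed accuracy the failure probabilities below are exponentially small in $N$, so the Borel–Cantelli lemma applies.

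**(a)** A union bound over a net of $p$-tuples of unit vectors shows that the injective norm of $\xi$ is $O(\sqrt N)$. This bounds all the derivatives. The event is a convex set of couplings.

**(b)** Fix the points. Compressed to the orthogonal complement of their span, the $S(x_i)$ are jointly Gaussian orthogonal matrices, with off-diagonal covariances $M'(x_i\cdot x_j)/N$. Compression changes normalised traces by $O(1/N)$. Voiculescu's theorem [15] gives the formula in probability, uniformly in the covariances.

On the convex set of (a), the trace is an $O(1/N)$-Lipschitz function of $\xi$. Extend it to all $\xi$ with the same constant. A deviation $\varepsilon$ then has probability at most $2e^{-c\varepsilon^2N^2}$.

The trace is also $O(1)$-Lipschitz in the points, so a net of cardinality $e^{O(N)}$ suffices. This comparison of speeds was used for a single Hessian in [14]. The same proof applies to $S'_x[v]$. Its variance is obtained by differentiating $M'(x\cdot y)$ along $v$ in both $x$ and $y$.

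**(c)** Fix $x,A,A'$. The left-hand side is a quadratic form in the tensor $\nabla^3f(x)$, of norm at most $N^{-2}$. The covariance operator of this tensor has norm $O(1/N)$. As a form in $\xi$, the left-hand side thus has norm $O(N^{-3})$ and rank at most $N^3$. By the Hanson–Wright inequality, a deviation $\varepsilon\le1$ has probability at most $2e^{-c\varepsilon^2N^3}$.

To compute the mean, take $x=e_N$. The entries with an index equal to $N$ carry a fraction $O(1/N)$ of the mean square norm of the tensor, and may be dropped. The covariance of two other entries is $\sigma^2/N$ times the sum over the six matchings of their indices. In
$$N^{-2}\sum(S'_l)_{ij}A_{jk}(S'_l)_{kn}A'_{ni},$$
the matching of $l$ with $l$, $j$ with $k$ and $i$ with $n$ gives $\sigma^2\langle A\rangle\langle A'\rangle+o(1)$. Each of the other five gives $O(1/N)$.

Both sides are Lipschitz in $x$, and in $A,A'$ for the operator norm. A net of cardinality $e^{O(N^2)}$ concludes. ∎

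## Appendix B: The equations for the spectrum

We prove Theorem 3(c).

*Uniqueness.* We use a hyperbolic contraction, in the spirit of [20]. View (6) as a map on bounded pairs $v=(r,g)$ with $g\ge0$. Its images satisfy $|v|\le1/\eta$ and $g>0$. Put
$$\mathrm d(v,v')=\sup_\omega\frac{|v-v'|^2}{gg'}.$$
For the images of $v$ and $v'$, this quantity equals $\sup_\omega(|a-a'|^2+|\phi-\phi'|^2)/(\phi\phi')$, which is finite. By Cauchy–Schwarz the numerator is at most $\mathrm d(v,v')(\phi-\eta)(\phi'-\eta)$.

After one step $\phi\le\eta+V(0)/\eta$, so the map contracts $\mathrm d$ by a factor smaller than one. Since $|v-v'|^2\le\mathrm d(v,v')/\eta^2$, the iterates converge uniformly to the unique solution.

*A regularised cocycle.* Let $\mathsf a(t)=\mathsf s(t)-\lambda-\gamma$, and let $\sigma_x,\sigma_z$ be the Pauli matrices. Let $\mathbf J_{t,s}$ be the propagator generated by $\mathsf a\sigma_z+\eta\sigma_x$, and $e=(1,1)^{\mathsf T}$.

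The range of $\mathbf J_{t,0}e$ is that of $(P_t,1)^{\mathsf T}$, where
$$P'=\mathsf aP+P\mathsf a+\eta(1-P^2),\qquad P_0=1 .$$
Similarly, $e^{\mathsf T}\mathbf J_{L,t}$ is an invertible multiple of $(\tilde P_t,1)$, where $\tilde P$ solves the same equation backwards from $\tilde P_L=1$. The quadratic term bounds $P$ from above, and $P^{-1}$ obeys the same equation with $-\mathsf a$. So $c\le P,\tilde P\le1/c$, with $c=c(\eta)>0$ locally uniform in $\gamma$.

The operator $e^{\mathsf T}\mathbf J_{L,0}e$ is therefore invertible. Put $\Phi_L(\gamma,\eta)=\tau\log|e^{\mathsf T}\mathbf J_{L,0}e|$. Duhamel's formula gives
$$\partial_\gamma\Phi_L=-\operatorname{Re}\int_0^L\tau\operatorname{Tr}(\sigma_z\Pi_t)\,dt,\qquad\partial_\eta\Phi_L=\operatorname{Re}\int_0^L\tau\operatorname{Tr}(\sigma_x\Pi_t)\,dt,\tag{17}$$
where $\Pi=(P,1)^{\mathsf T}(1+\tilde PP)^{-1}(\tilde P,1)$. The second integrand is $\tau[(P+\tilde P^{-1})^{-1}+(\tilde P+P^{-1})^{-1}]\ge0$.

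*The limit $\eta\to0$.* Let $\mathsf u=e^{-\gamma L}|\mathsf J_L|$. By the monotonicity just obtained,
$$\tau|\log\mathsf u|\le\tau\log(\mathsf u+\mathsf u^{-1})=\Phi_L(\gamma,0)\le\Phi_L(\gamma,\eta)\le\log2+\tau\operatorname{Tr}\log_+|\mathbf J_{L,0}| .$$
The last trace is subadditive in $L$, by stationarity and Horn's inequality [22]. It is continuous in $\eta$ and equals $\tau|\log\mathsf u|$ at $\eta=0$. Since $\rho_L\to\rho$, we conclude that
$$\liminf_{L\to\infty}\frac{\Phi_L}L\ \text{ and }\ \limsup_{L\to\infty}\frac{\Phi_L}L\ \text{ both tend to }\int|\chi-\gamma|\,\rho(d\chi)\ \text{ as }\eta\downarrow0.\tag{18}$$

*The limit $L\to\infty$.* This step is the stability argument of Kalman and Bucy [21]. Along $y'=(\mathsf a-\eta P)y$,
$$\frac d{dt}(y,P^{-1}y)=-\eta\big(|y|^2+|P^{-1}y|^2\big),$$
so this flow contracts exponentially. The difference of two solutions of the Riccati equation obeys
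$$(P_1-P_2)'=(\mathsf a-\eta P_1)(P_1-P_2)+(P_1-P_2)(\mathsf a-\eta P_2).$$
Hence $P$, and likewise $\tilde P$, forgets its boundary value exponentially fast. Far from $0$ and $L$, $\Pi_t$ approaches a stationary projection $\Pi_t^\infty$.

Solutions in the range of $\Pi^\infty$ decay exponentially backwards, and those in its kernel decay exponentially forwards. Therefore
$$\mathcal L=\partial_t-\mathsf a\sigma_z-\eta\sigma_x$$
has on the whole line the Green kernel $\mathbf J_{t,s}(1_{t>s}-\Pi_s^\infty)$. Its expectation under $\tau$ depends only on $t-s$. Let $\mathbf G(\omega)$ be the Fourier transform of this expectation.

*Identification.* The operator $-\sigma_x\mathcal L$ equals $\eta$ plus a skew-adjoint operator. Thus $\mathbf G$ is real-analytic in $\eta>0$ with values in $L^\infty$, $\|\mathbf G\|\le1/\eta$, and $-\mathbf G\sigma_x$ has non-negative real part.

For large $\eta$ the expansion in powers of $\mathsf s$ converges. The non-crossing rule then gives
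$$\big(i\omega+(\lambda+\gamma)\sigma_z-\eta\sigma_x-\sigma_z(\nu*\mathbf G)\sigma_z\big)\mathbf G=1 .$$
For large $\eta$ this equation has only one solution of norm at most $1/\eta$. By (6), that solution is
$$\mathbf G=\begin{pmatrix}r&-g\\-g&-\bar r\end{pmatrix}.$$
By analyticity, both the equation and this form of the matrix persist for all $\eta>0$. The non-negative real part gives $g\ge0$. So $(r,g)$ is the unique solution of (6) for every $\eta>0$.

The function $\operatorname{Tr}(\sigma_z\mathbf G)=2\operatorname{Re}r$ is bounded and $O(\omega^{-2})$. Fourier inversion at equal times gives
$$-\tau\operatorname{Tr}(\sigma_z\Pi^\infty)=\frac1\pi\int\operatorname{Re}r\,d\omega=1-2n_\eta(\gamma).$$
By (17),
$$\frac{\Phi_L(\gamma_2,\eta)-\Phi_L(\gamma_1,\eta)}L\longrightarrow\int_{\gamma_1}^{\gamma_2}(1-2n_\eta(\gamma))\,d\gamma .$$
Compare this with (18). The derivative of $\int|\chi-\gamma|\,\rho(d\chi)$ is $1-2\rho((\gamma,\infty))$ almost everywhere, which proves the claim. ∎
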